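# The sample complexity of possibilistic concept approximation by nearest-enemy balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic instance-based learning, in the special case analyzed by Hüllermeier, extrapolates each example to the largest ball around it that contains no example of the other class. We determine the sample complexity of this method up to factors that depend only on the dimension. The examples are independent and noise-free, the concept is a subset of $[0,1]^d$, $d\ge2$, of perimeter at most $L\ge1$, and the density is at most $\beta\ge2$. In the plane, for sufficiently small error $\varepsilon$ and failure probability $\delta$, the answer is $L^2\beta^{5/4}\varepsilon^{-9/4}+\varepsilon^{-1}\ln(1/\delta)$. The previously stated bound was of order $\varepsilon^{-4}$ up to a logarithm. We also obtain matching bounds when all radii are multiplied by a factor $\kappa\in[1/2,1]$, provided $\delta$ is not exponentially small. Halving the radii makes the method optimal among all learners up to a polylogarithmic factor. Finally, we show that the distribution-free convergence theorem stated for the original method is false, and prove a sharp version of it for $1/2\le\kappa<1$.

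*Keywords:* Possibility theory; Instance-based learning; Nearest enemy; Sample complexity; Sets of finite perimeter

## 1. Introduction

An instance-based learner has to decide how far an observed label may be carried into the surrounding space. A natural answer is to carry it until it is contradicted. Each example then supports its label on a ball that reaches to its *nearest enemy*, the closest example with another label. Hüllermeier [14, Section 5.2] obtains this rule as a special case of his possibilistic method POSSIBL, and bases his theoretical analysis on it.

That analysis has two steps. Theorem 3 of [14] asserts that, under any distribution, errors eventually concentrate near the boundary of the concept. Theorem 4 deduces polynomial learnability for planar concepts of boundary length at most $L$ under densities bounded by $\beta$. For error $\varepsilon$ and failure probability $\delta$, the sample size obtained there is of order

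$$
L^2\beta^2\varepsilon^{-4}\ln\frac{L\beta}{\varepsilon\delta}.
$$

In this paper we find the true order in every dimension $d\ge2$. We assume independent, noise-free examples, $L\ge1$, $\beta\ge2$, and sufficiently small $\varepsilon$ and $\delta$. For concepts of perimeter at most $L$, the sample complexity of the rule is then

$$
\Theta\!\left(\frac{L^d\beta^{d-1}}{\varepsilon^{d}}\Big(\frac{\beta}{\varepsilon}\Big)^{(d-1)^2/(2d)}+\frac{\ln(1/\delta)}{\varepsilon}\right), \tag{1}
$$

with constants that depend only on $d$ (Theorem 11). In the plane, the exponent of $1/\varepsilon$ drops from $4$ to $9/4$. It cannot be lowered further, even for finite unions of discs.

The same theorem describes the effect of multiplying all radii by $\kappa\in[1/2,1]$. Its bounds match uniformly in $\kappa$ as long as $\ln(1/\delta)\le L^d(\beta/\varepsilon)^{d-1}$. In that range, taking $\kappa=1/2$ replaces the extra power of $\beta/\varepsilon$ in (1) by $\ln^d(\beta/\varepsilon)$. The remaining factor $L^d\beta^{d-1}\varepsilon^{-d}$ is necessary for every learner.

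A new proof is needed even for polynomial learnability. The argument in [14] uses that the regions supporting the two labels are disjoint, but they can overlap. In fact, Theorem 3 of [14] fails for a disc and a suitable distribution. Theorem 5 gives this counterexample, together with a sharp distribution-free result for $\kappa<1$.

Section 2 describes the setting and reviews related work. Section 3 provides three lemmas on the extrapolation of examples. Distribution-free convergence is treated in Section 4, and concepts of bounded perimeter in Section 5. Section 6 gives a summary.

## 2. Background

### 2.1. Possibilistic concept approximation

Let $\mathcal X=[0,1]^d$ with $d\ge2$. We write $B(x,r)$ for the open Euclidean ball in $\mathbb R^d$, $\operatorname{vol}$ for Lebesgue measure, and $\omega=\operatorname{vol}B(0,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$.

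A *concept* is a Borel set $C_1\subseteq\mathcal X$, and $C_0=\mathcal X\setminus C_1$. Points of $C_\lambda$ have label $\lambda$; those of $C_1$ are called positive and those of $C_0$ negative. The sample $S=(x_1,\dots,x_n)$ is drawn independently from a probability measure $\mu$ on $\mathcal X$ and labeled without noise.

Put $S_\lambda=S\cap C_\lambda$ and $D_\lambda(z)=\operatorname{dist}(z,S_\lambda)$, with $D_\lambda\equiv\infty$ if $S_\lambda$ is empty. The nearest-enemy distance of $x\in S_\lambda$ is $\rho(x)=D_{1-\lambda}(x)$. For a *discount factor* $\kappa\in[1/2,1]$ we write $\xi=1-\kappa$ and define

$$
C_\lambda^{\rm est}=\mathcal X\cap\bigcup_{x\in S_\lambda}B\big(x,\kappa\rho(x)\big),\qquad\lambda\in\{0,1\}. \tag{2}
$$

We say that $x$ *covers* the points of $B(x,\kappa\rho(x))$. The label $\lambda$ has possibilistic support $1$ on $C_\lambda^{\rm est}$ and $0$ elsewhere. The case $\kappa=1$ is the approximation (49)–(51) of [14].

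Two kinds of error can occur, *false support* and *missing support*:

$$
E^+=(C_0\cap C_1^{\rm est})\cup(C_1\cap C_0^{\rm est}),\qquad
E^-=(C_0\setminus C_0^{\rm est})\cup(C_1\setminus C_1^{\rm est}).
$$

Let $E=E^+\cup E^-$. The decision rule of [14] chooses the better supported label and breaks ties by a fair coin. Its classification error lies between $\mu(E)/2$ and $\mu(E)$, so it suffices to study $\mu(E)$. Our upper bounds hold for any way of breaking ties. Our lower bounds concern the sets (2) and the coin-flipping rule. They make no claim about rules that resolve ties by further distance comparisons.

**Remark 1.** For $\kappa=1$, the sets $C_0^{\rm est}$ and $C_1^{\rm est}$ need not be disjoint, contrary to the statement following (51) in [14]. If the sample consists of two points with different labels, both cover their midpoint.

### 2.2. Related work

The learning model goes back to Aha, Kibler and Albert [1] and Albert and Aha [2]. They proved polynomial sample bounds for nearest neighbor algorithms, and [14] adapts their argument. Dasgupta and So [8,9] give mistake rates for the nearest neighbor rule under boundary and density conditions, allowing the distributions to be chosen adaptively. Results on that rule do not control $E^+$: a point can be covered by a distant enemy although all its near neighbors have the correct label.

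Classifiers built from enemy-free balls include the networks of Reilly, Cooper and Elbaum [17] and class cover catch digraphs [16]. Reducing the radii is a familiar device for such classifiers. Gottlieb, Sharabi and Weiss [13] discuss ball covers as a means of condensation and note that a new point may lie in several balls or in none.

Anthony and Ratsaby [4] analyze a weighted vote of nearest-enemy balls in terms of its values on the sample. Bhusal et al. [5] give generalization bounds for unions of a prescribed number of balls. Flores-Velazco and Mount [12] use the number of nearest enemies as a complexity parameter for condensation. We are not aware of an earlier sharp sample bound for (2).

The tools that we borrow are credited where they are used.

## 3. Extrapolation of examples

### 3.1. Records

Our upper bounds show that an error either lies in a set of small volume or improves on all examples according to one of a short list of criteria. The first lemma bounds the mass of points of the second kind. Its proof is the block argument for stable compression schemes of Bousquet, Hanneke, Moran and Zhivotovskiy [6].

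Let $Z\subseteq\mathcal X$ be a fixed Borel set and let $M_0,M_1\ge1$. Suppose that each finite set $A\subseteq Z$ determines, measurably, a list $\mathcal F(A)$ of at most $M_0+M_1|A|$ Borel functions $\mathcal X\to(-\infty,\infty]$. The set of *records* for a sample $T$ is

$$
R(T)=\Big\{y\in\mathcal X:\ f(y)<\min_{x\in T}f(x)\ \text{ for some } f\in\mathcal F(T\cap Z)\Big\}.
$$

The lists are used only in the analysis and may depend on the concept.

**Lemma 2.** *For $n\ge1$ and $0<\delta\le1/2$, with probability at least $1-\delta$,*

$$
\mu(R(S))\lesssim M_1\mu(Z)+\frac{M_0+M_1\ln(1/\delta)}{n}.
$$

**Proof.** Let $N$ be the number of indices $i$ with $x_i\in Z$. Since $\mathbb E e^N\le e^{2n\mu(Z)}$, we have $N\le2n\mu(Z)+\ln(2/\delta)$ with probability at least $1-\delta/2$. On this event, mark these indices, and mark one minimizing index for each $f\in\mathcal F(S\cap Z)$. At most

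$$
M=\big\lceil M_0+2M_1\big(2n\mu(Z)+\ln(2/\delta)\big)\big\rceil
$$

indices are marked. Every subsample $T$ containing them satisfies $R(T)=R(S)$, and this set contains no point of $S$.

If $n<2M$, the assertion is trivial. Otherwise divide the indices in advance into $2M$ blocks, each of size at least $n/(4M)$. Some union of $M$ blocks contains all marked indices. For a fixed union $T$ of $M$ blocks, there are at least $n/4$ other examples, and they are independent of $T$. The probability that $\mu(R(T))>t$ and that they all avoid $R(T)$ is therefore at most $e^{-tn/4}$. There are at most $4^M$ such unions. Taking $t=4(M\ln4+\ln(2/\delta))/n$ finishes the proof. □

For $w\in\mathbb R^d$, define $f_{w,\lambda}(y)=|y-w|$ on $C_\lambda$ and $f_{w,\lambda}=\infty$ elsewhere. A point $y\in C_\lambda$ is a record for this function exactly when $|y-w|<D_\lambda(w)$.

### 3.2. Replacing examples by fixed centers

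A falsely supported point is a record for $f_{x,\lambda}$, where $x$ is an example that covers it. There are too many examples to use them all as centers. We replace them by a net on a surrounding sphere, following the idea used by Dudley [10] and Bronshtein and Ivanov [7] to approximate convex bodies. The resulting error is quadratic in the mesh of the net.

For $g\in\mathbb R^d$ and $0<h\le\sigma$, fix a subset $W(g)$ of the sphere $\partial B(g,2\sigma)$ such that every point of that sphere is within distance $\sqrt{\sigma h}$ of $W(g)$, and

$$
|W(g)|\lesssim(\sigma/h)^{(d-1)/2}. \tag{3}
$$

**Lemma 3.** *Suppose that $x\in S_{1-\lambda}$ covers $y$. Let $z$ be a point of the segment $[x,y]$ with $|z-g|\le\sigma$ and $r:=|y-z|\ge6\sigma$. Then some $w\in W(g)$ satisfies*

$$
\frac r2\le|y-w|\le\frac{3r}2,\qquad D_\lambda(w)^2-|y-w|^2\ge r(\xi r-h). \tag{4}
$$

**Proof.** The segment $[z,y]$ meets $\partial B(g,2\sigma)$ at a point $v=(1-\tau)z+\tau y$. Since $\sigma\le|v-z|\le3\sigma$, we have $\sigma/r\le\tau\le1/2$. Choose $w\in W(g)$ with $|w-v|\le\sqrt{\sigma h}$. The first assertion follows from $|w-z|\le3\sigma\le r/2$.

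The second is trivial if $S_\lambda$ is empty. Otherwise let $u\in S_\lambda$. Then

$$
|u-z|\ge\rho(x)-|x-z|\ge\frac{|x-z|+r}{\kappa}-|x-z|\ge(1+\xi)r.
$$

The function $\varphi(\zeta)=|u-\zeta|^2-|y-\zeta|^2$ is affine with gradient $2(y-u)$. It satisfies $\varphi(z)\ge2\xi r^2$ and $\varphi(y)=|u-y|^2$. Hence

$$
\varphi(w)\ge\xi r^2+\tau|u-y|^2-2\sqrt{\sigma h}\,|u-y|\ge\xi r^2-\frac{\sigma h}{\tau}\ge\xi r^2-hr.
$$

Minimizing over $u$ gives (4). □

### 3.3. A configuration that produces false support

Consider a positive ball surrounded by a thin negative shell. A positive example looks for its nearest enemy only in a small cap of the shell. If that cap contains no example, it is falsely supported, however far it is from the concept.

**Lemma 4.** *Let $0<s<r$, $0<\theta\le1$ and $0<\gamma\le1/4$. Put $h=s\theta^2$ and assume $\xi r\le h$. Suppose that $B(g,8r)\subseteq\mathcal X$ and $C_1\cap B(g,8r)=B(g,s)$. Suppose further that the restriction of $\mu$ to $B(g,8r)$ consists of*

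- *mass $\gamma$ distributed uniformly on $B(g,s)$, and*
- *mass $\gamma$ distributed in a rotation-invariant way on the shell $\{u:r\le|u-g|\le r+h\}$.*

*If $1\le n\gamma\theta^{d-1}\le2$, then each point of the shell belongs to $C_1^{\rm est}$ with probability $\gtrsim1$.*

**Proof.** Translate $g$ to the origin and write $\hat u=u/|u|$. Fix $y$ in the shell and put

$$
P_1=\{x:s/2\le|x|<s,\ |\hat x-\hat y|\le\theta\},\qquad
P_0=\{u\text{ in the shell}:|\hat u-\hat y|\le8\theta\}.
$$

Both sets have mass $\asymp\gamma\theta^{d-1}\asymp1/n$, and their total mass is at most $1/2$. With probability

$$
n\mu(P_1)\big(1-\mu(P_0)-\mu(P_1)\big)^{n-1}\gtrsim1,
$$

there is exactly one example $x$ in $P_1$ and none in $P_0$. We show that $x$ then covers $y$.

We use the identity $|u-x|^2=(|u|-|x|)^2+|u||x||\hat u-\hat x|^2$. Since $h\le s<r$, it gives

$$
|y-x|^2\le(r+h-|x|)^2+2rs\theta^2\le(r-|x|)^2+5rh.
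$$

An example $u$ in the shell has $|\hat u-\hat x|>7\theta$, so

$$
|u-x|^2\ge(r-|x|)^2+\tfrac{49}{2}rh.
$$

As $|u-x|\le3r$, we obtain

$$
|u-x|^2-|y-x|^2>18rh\ge18\xi r^2\ge(1-\kappa^2)|u-x|^2.
$$

Thus $|y-x|<\kappa|u-x|$. Almost surely, every other negative example $u$ lies outside $B(0,8r)$, and then $\kappa|u-x|\ge7r/2>|y-x|$. Hence $|y-x|<\kappa\rho(x)$. □

The lower bounds below combine copies of such configurations, using three conventions.

- *Packing.* If $k\ge1$ and $k(8b)^d\le1$, the cube $[0,1/2]^d$ contains $k$ disjoint open balls of radius $b$. We place the copies in these balls.
- *Remaining mass.* Mass not otherwise assigned is spread uniformly on $[1/2,1]\times[0,1]^{d-1}$, where its density is at most $2$. Points not declared positive are negative.
- *Averaging.* If each point of a fixed set $Y$ belongs to a random set $F$ with probability at least $c$, then $\mu(F\cap Y)\ge c\mu(Y)/2$ with probability at least $c/2$. This follows from Fubini's theorem and $\mu(F\cap Y)\le\mu(Y)$.

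## 4. Distribution-free convergence

For $\alpha>0$, let $\mathcal X_\alpha$ be the set of all $y\in\mathcal X$ such that the label is constant on $B(y,\alpha)\cap\mathcal X$. In the terminology of [14], this is the union of the $\alpha$-cores of $C_0$ and $C_1$. Let $n^{\rm core}_\kappa(\alpha,\varepsilon,\delta)$ be the least $n_0$ such that

$$
\Pr\big(\mu(E\cap\mathcal X_\alpha)>\varepsilon\big)\le\delta
$$

for all $n\ge n_0$, all concepts and all probability measures $\mu$.

**Theorem 5.** *There is $c_0=c_0(d)>0$ such that the following holds for $0<\alpha,\varepsilon,\delta\le c_0$.*

*(a) For $1/2\le\kappa<1$,*

$$
n^{\rm core}_\kappa(\alpha,\varepsilon,\delta)\asymp\frac{\alpha^{-d}(1-\kappa)^{-(d-1)/2}+\ln(1/\delta)}{\varepsilon}.
$$

*(b) For $\kappa=1$, there are a ball $C_1$ and a probability measure $\mu$ such that, for every $n\ge4$,*

$$
\Pr\big(\mu(C_1^{\rm est}\cap C_0\cap\mathcal X_\alpha)>c_0\big)>c_0.
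$$

**Proof.** *Upper bound in (a).* Put $\sigma=\alpha/6$ and $h=\xi\sigma$. Partition $\mathcal X$ into $\lesssim\alpha^{-d}$ cubes of diameter at most $\sigma$. We apply Lemma 2 with $Z=\emptyset$. For each cube, with center $g$, the list contains the function equal to $0$ on the cube and $\infty$ elsewhere, and all $f_{w,\lambda}$ with $w\in W(g)$. By (3), its length is $\lesssim\alpha^{-d}\xi^{-(d-1)/2}$. It remains to show that every $y\in E\cap\mathcal X_\alpha$ is a record.

If the cube of $y\in\mathcal X_\alpha$ contains an example $x$, then $x$ has the label of $y$ and $\rho(x)\ge5\sigma$. So $x$ covers $y$. Every point of $E^-\cap\mathcal X_\alpha$ therefore lies in an empty cube and is a record.

If $y\in\mathcal X_\alpha\cap C_\lambda$ is covered by $x\in S_{1-\lambda}$, then $r=|x-y|\ge6\sigma$. Apply Lemma 3 with $z=x$ and with $g$ the center of the cube of $x$. Since $\xi r>h$, we get $D_\lambda(w)>|y-w|$, so $y$ is again a record.

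*Lower bound in (a).* Use $k=\lfloor(128\alpha)^{-d}\rfloor$ copies of the configuration of Lemma 4, with

$$
s=\alpha,\qquad r=2\alpha,\qquad\theta=\sqrt{2\xi},\qquad\gamma=K\varepsilon/k.
$$

Here $K=K(d)$ is large, and $c_0$ is small enough that $k\ge1$ and $2K\varepsilon\le1/2$. We have $s\theta^2=\xi r$. The shells lie in $\mathcal X_\alpha$ and have total mass $K\varepsilon$. Take

$$
n=\big\lceil1/(\gamma\theta^{d-1})\big\rceil\asymp\alpha^{-d}\xi^{-(d-1)/2}/\varepsilon.
$$

By Lemma 4 and averaging, $\mu(E\cap\mathcal X_\alpha)>\varepsilon$ with probability $\gtrsim1$. This probability exceeds $\delta$ if $c_0$ is small.

For the other term, let $g=(1/4,\dots,1/4)$ and $C_1=B(g,1/4)$, and put an atom of mass $2\varepsilon$ at $g$. If $n<\ln(1/\delta)/(4\varepsilon)$, the atom is missed with probability $(1-2\varepsilon)^n>\delta$. In that case it belongs to $E\cap\mathcal X_\alpha$.

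*Part (b).* Use one configuration with this center $g$ and with $s=1/64$, $r=1/32$, $\gamma=1/4$. Distribute the mass of the shell uniformly on the sphere $\partial B(g,r)$, which lies in $C_0\cap\mathcal X_\alpha$. This measure does not depend on $n$. Since $\xi=0$, Lemma 4 applies for every $n\ge4$ with $\theta=(4/n)^{1/(d-1)}$. Averaging gives the assertion. □

For $d=2$, part (b) contradicts Theorem 3 of [14], which places no restriction on $\mu$. A fixed fraction of the mass on a circle remains falsely supported by a disc at positive distance from it. A density bound excludes this measure, but it still allows thin shells, and these determine the rate in the next section.

## 5. Learning concepts of bounded perimeter

Let $\mathfrak P_\beta$ be the class of probability measures on $\mathcal X$ with $\mu\le\beta\operatorname{vol}$. Let $\mathcal C_L$ be the class of concepts with $\operatorname{Per}(C_1;(0,1)^d)\le L$, where $\operatorname{Per}(C_1;\Omega)$ is the total variation of the indicator of $C_1$ in $\Omega$.

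The perimeter is at most the $(d-1)$-dimensional Hausdorff measure of the topological boundary; see [3, Chapter 3]. For $d=2$, the class $\mathcal C_L$ thus contains the class considered in [1,14]. Our lower bounds use finite unions of disjoint balls, so they apply to that smaller class too.

Throughout this section, $L\ge1$ and $\beta\ge2$. Put $p=(d-1)^2/(2d)$. For $0<a\le1/2$, define

$$
m=L^da^{1-d},\qquad\eta=\max\{1-\kappa,\,a\},\qquad J=\frac{\ln(1/a)}{\ln(1/\eta)}\ge1. \tag{5}
$$

The parameter $a$ is the order of the volume on which errors will be tolerated.

### 5.1. Two geometric lemmas

The first lemma is a standard grid approximation.

**Lemma 6.** *Let $C_1\in\mathcal C_L$ and $0<\sigma\le1$. There are a Borel set $Z\subseteq\mathcal X$ and a nonempty finite set $G\subseteq\mathcal X$ with*

$$
\operatorname{vol}Z\lesssim L\sigma,\qquad|G|\lesssim L\sigma^{1-d},
$$

*such that every segment joining two differently labeled points of $\mathcal X\setminus Z$ passes within distance $\sigma$ of $G$.*

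**Proof.** Partition $\mathcal X$ into cubes of side $s=1/\lceil\sqrt d/\sigma\rceil$. Give each cube a label that occupies at least half of its volume. Let $Z$ consist of the points whose label differs from that of their cube. Let $G$ consist of the centers of the facets between differently labeled cubes, together with one arbitrary point.

Let $\Omega$ be the interior of a cube, or of the union of two cubes with a common facet. The Poincaré inequality for functions of bounded variation [3, Theorem 3.44], applied to the indicator of $C_1$ and rescaled, states that

$$
\min\{\operatorname{vol}(\Omega\cap C_0),\operatorname{vol}(\Omega\cap C_1)\}\lesssim s\operatorname{Per}(C_1;\Omega).
$$

Summing over single cubes bounds $\operatorname{vol}Z$. For two adjacent cubes with different labels, the left side is at least $s^d/2$. Each point lies in at most $2d$ of these sets $\Omega$, so summing over them bounds $|G|$.

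Let $U_\lambda$ be the union of the closed cubes with label $\lambda$. A segment as in the statement meets both $U_0$ and $U_1$. Being connected, it contains a point $z\in U_0\cap U_1$. The closed cubes containing $z$ are connected to one another through facets containing $z$. One of these facets separates different labels, and its center is within distance $\sigma$ of $z$. □

The second lemma is a variant of Kneser's inequality for parallel sets [15]. Its bound does not involve the number of balls.

**Lemma 7.** *Let $U=\bigcup_iB(w_i,r_i)$ and $U'=\bigcup_iB(w_i,r_i+t)$ be finite unions, where $t>0$ and all $r_i\ge r>0$. Then*

$$
\operatorname{vol}(U'\setminus U)\le\frac{dt}{r}\operatorname{vol}U'.
$$

**Proof.** Assign each $y\in U'$ to the least index $i$ that minimizes $|y-w_i|-r_i$. This partitions $U'$ into sets $V_i\subseteq B(w_i,r_i+t)$. When $y$ moves straight toward $w_i$, the $i$th quantity decreases at least as fast as any other. Thus $V_i$ is star-shaped about $w_i$.

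The homothety with center $w_i$ and ratio $q=r/(r+t)$ therefore maps $V_i$ into $V_i\cap B(w_i,r_i)$. It follows that $\operatorname{vol}U\ge q^d\operatorname{vol}U'\ge(1-dt/r)\operatorname{vol}U'$. □

### 5.2. False support

**Lemma 8.** *Let $C_1\in\mathcal C_L$, $\mu\in\mathfrak P_\beta$, $n\ge1$ and $0<a,\delta\le1/2$. With probability at least $1-\delta$,*

$$
\mu(E^+)\lesssim\beta a+\frac{m\eta^{-p}+\ln(1/\delta)}{n}.
$$

**Proof.** Put

$$
\sigma=a/L,\qquad h=\sigma\eta^{(d-1)/d},
$$

and take $Z$ and $G$ from Lemma 6. Then $\operatorname{vol}Z\lesssim a$, $|G|\lesssim m$ and $m\sigma^d=a$. By (3), the set $W=\bigcup_{g\in G}W(g)$ has $\lesssim m\eta^{-p}$ elements. Apply Lemma 2 to the lists

$$
\mathcal F(A)=\{f_{w,\lambda}:w\in W\cup A,\ \lambda\in\{0,1\}\}.
$$

This bounds $\mu(R(S))$ as required. The set $Y=Z\cup\bigcup_{g\in G}B(g,7\sigma)$ has volume $\lesssim a$. It is therefore enough to prove, for every sample and each $\lambda$, that

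$$
\operatorname{vol}\big((E^+\cap C_\lambda)\setminus(Y\cup R(S))\big)\lesssim a. \tag{6}
$$

If $S_\lambda$ is empty, all points of $C_\lambda$ are records. So assume that it is nonempty, and write $D=D_\lambda$.

*Reduction to thin layers.* Let $y$ belong to the set in (6), and let $x\in S_{1-\lambda}$ cover $y$. Then $|y-x|<D(x)$. Since $y$ is not a record, $x\notin Z$. Lemma 6 gives $z\in[x,y]$ and $g\in G$ with $|z-g|\le\sigma$. As $y\notin Y$, we have $r=|y-z|\ge6\sigma$.

Take $w\in W(g)$ from Lemma 3. Since $y$ is not a record, $D(w)\le|y-w|$. Hence (4) implies $\xi r\le h$ and

$$
|y-w|-D(w)\le\frac{rh}{|y-w|+D(w)}\le2h.
$$

In particular, $D(w)\ge r/2-2h\ge\sigma$ and $\xi D(w)\le3\xi r/2\le2h$. So $w$ belongs to

$$
W^*=\{w\in W:D(w)\ge\sigma,\ \xi D(w)\le2h\}.
$$

For $V\subseteq W^*$, define the layer

$$
\Lambda(V)=\bigcup_{v\in V}B\big(v,D(v)+3h\big)\ \setminus\ \bigcup_{v\in V}B\big(v,D(v)\big).
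$$

The point $y$ lies in none of the balls $B(v,D(v))$ with $v\in W$. Hence $y\in\Lambda(V)$ whenever $w\in V$. It suffices to cover $W^*$ by sets whose layers have total volume $\lesssim a$. We split at the radius $r_*=2h/\eta$.

*Large radii are treated together.* Let $V=\{w\in W^*:D(w)>r_*\}$. If $V$ is nonempty, then $\xi<2h/r_*=\eta$, and so $\eta=a$. All the enlarged balls lie in a region whose diameter is bounded in terms of $d$. Lemma 7 gives

$$
\operatorname{vol}\Lambda(V)\lesssim h/r_*\lesssim a.
$$

*Small radii are treated separately for each $g\in G$.* Let $V_g=\{w\in W^*\cap W(g):D(w)\le r_*\}$. If $V_g$ is nonempty, let $r_g\in[\sigma,r_*]$ be the minimum of $D$ on it. Since $D$ is $1$-Lipschitz, $D\le r_g+4\sigma$ on $V_g$. The enlarged balls thus lie in $B(g,10r_g)$, and Lemma 7 gives

$$
\operatorname{vol}\Lambda(V_g)\lesssim hr_g^{d-1}\le hr_*^{d-1}=2^{d-1}\sigma^d.
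$$

The sum over $g\in G$ is $\lesssim m\sigma^d=a$. This proves (6). □

### 5.3. Missing support

We next divide most of the instance space into cells in which an example covers every point that is closer to the boundary than itself. The cells combine cones, as in Stone [18], with ranges of distance. Their role resembles that of the mutually labeling sets of [8].

**Lemma 9.** *Under the assumptions of Lemma 8, with probability at least $1-\delta$,*

$$
\mu(E^-)\lesssim\beta a+\frac{mJ^d+J\ln(1/\delta)}{n}.
$$

**Proof.** Apply Lemma 6 with $\sigma=a/(LJ)$. Then $\operatorname{vol}Z\lesssim a/J$ and $|G|\lesssim mJ^{d-1}$. For a finite set $A\subseteq Z$, put

$$
\Gamma=G\cup A,\qquad Q=|\Gamma|,\qquad\Delta(y)=\operatorname{dist}(y,\Gamma),\qquad t=(a/Q)^{1/d},
$$

and

$$
\mathcal X'=\{y\in\mathcal X:\operatorname{dist}(y,G)\ge9\sigma,\ \Delta(y)\ge t\}.
$$

Then $\operatorname{vol}(\mathcal X\setminus\mathcal X')\lesssim|G|\sigma^d+Qt^d\lesssim a$.

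*The cells.* First split $\mathcal X'$ according to the label and according to whether $\Delta<8\sigma$. Then refine as follows.

- Where $\Delta\ge Q^{-1/d}$, use a grid of $\lesssim Q$ cubes of diameter at most $Q^{-1/d}/4$.
- Where $\Delta<Q^{-1/d}$, classify $y$ by three data. The first is its nearest point $g\in\Gamma$, with ties broken lexicographically. The second is the part containing $(y-g)/|y-g|$ in a fixed finite Borel partition of the unit sphere into sets of diameter at most $1/8$. The third is the integer $j\ge0$ with $t\eta^{-j/2}\le\Delta(y)<t\eta^{-(j+1)/2}$.

In the second case $\eta^{-j/2}<a^{-1/d}$, so $j<2J/d$. Altogether there are $\lesssim JQ$ cells.

For each cell, let $\mathcal F(A)$ contain the function equal to $-\Delta$ on the cell and $\infty$ elsewhere. Lemma 2 applies with $M_0\lesssim mJ^d$ and $M_1\lesssim J$, and bounds $\mu(R(S))$ as required. It remains to show, for $A=S\cap Z$, that no point $y\in\mathcal X'\setminus R(S)$ belongs to $E^-$.

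*Covering.* Since $y$ is not a record, its cell contains an example $x$ with $\Delta(x)\ge\Delta(y)$. This example has the label of $y$. Moreover $x\notin Z$, because $\Delta(x)>0$.

An enemy of $x$ either belongs to $A$ or is joined to $x$ by a segment passing within distance $\sigma$ of $G$. Therefore

$$
\rho(x)\ge\min\{\Delta(x),\ \operatorname{dist}(x,G)-\sigma\}.
$$

If $\Delta<8\sigma$ on the cell, this gives $\rho(x)\ge\Delta(x)$. Otherwise it gives $\rho(x)\ge\Delta(x)-\sigma$, with $\sigma\le\Delta(y)/8$. In both cases,

$$
\rho(x)\ge\Delta(x)-\Delta(y)/8. \tag{7}
$$

In a cell of the first kind, (7) yields $\kappa\rho(x)\ge\frac7{16}Q^{-1/d}>|x-y|$.

In a cell of the second kind, the condition on directions gives

$$
|x-y|\le\Delta(x)-\Delta(y)+\tfrac18\Delta(y).
$$

The condition on distances gives $\xi\Delta(x)\le\eta^{1/2}\Delta(y)<\frac34\Delta(y)$. By (7),

$$
\kappa\rho(x)\ge\Delta(x)-\xi\Delta(x)-\tfrac18\Delta(y)>\Delta(x)-\tfrac78\Delta(y)\ge|x-y|.
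$$

Thus $x$ covers $y$ in either case. □

### 5.4. Lower bounds

Both factors $\eta^{-p}$ and $J^d$ are necessary.

**Lemma 10.** *There is $c_1=c_1(d)>0$ such that the following holds when $0<\beta a\le c_1$.*

*(a) There are $C_1\in\mathcal C_L$ and $\mu\in\mathfrak P_\beta$ such that, for $n=\lceil m\eta^{-p}/(\omega\beta a)\rceil$, we have $\mu(E^+)\gtrsim\beta a$ with probability $\gtrsim1$.*

*(b) If $J\ge6d$, there are $C_1\in\mathcal C_L$, $\mu\in\mathfrak P_\beta$ and $n\asymp mJ^d/(\beta a)$ such that $\mu(E^-)\gtrsim\beta a$ with probability $\gtrsim1$.*

*In both cases, $C_1$ is a finite union of disjoint balls.*

**Proof.** We choose a small constant $c=c(d)$ first and then choose $c_1$. Since $m\ge1/a$, we may assume $cm\ge1$.

(a) Use $k=\lfloor cm\rfloor$ copies of the configuration of Lemma 4, with

$$
s=a/L,\qquad r=s\eta^{-1/d},\qquad\theta=\eta^{(d-1)/(2d)},\qquad\gamma=\beta\omega s^d=\omega\beta a/m.
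$$

Then $h=s\theta^2=\eta r\ge\xi r$. Distribute the mass of each shell uniformly over its volume. We check that the construction is admissible.

- The perimeter is $kd\omega s^{d-1}\le cd\omega L\le L$.
- The copies can be packed, because $k(64r)^d\le64^dc\,a/\eta\le1$.
- A shell has volume at least $d\omega r^{d-1}h=d\omega s^d$, so the density is at most $\beta$.
- The assigned mass is $2k\gamma\le2c\omega\beta a\le1/2$.

Since $\theta^{d-1}=\eta^p$, the stated sample size equals $\lceil1/(\gamma\theta^{d-1})\rceil$. The shells have total mass $k\gamma\asymp\beta a$. Lemma 4 and averaging prove (a).

(b) As $J>1$, we have $\eta=\xi$ and $\xi^J=a$. Put

$$
j_0=\lfloor J/(6d)\rfloor,\qquad t=\frac{a}{Lj_0},\qquad q=3/\xi,\qquad r_j=4tq^j.
$$

Since $q\le\xi^{-3}$, we have $q^{j_0}\le a^{-1/(2d)}$.

Fix a unit vector $e$. A configuration now occupies $B(g,r_{j_0})$. It consists of the positive ball $B(g,t)$ and the negative balls $B_j=B(g+r_je,t)$ for $0\le j<j_0$. Each of these disjoint balls receives uniformly distributed mass $1/n$, where

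$$
n=\big\lceil1/(\beta\omega t^d)\big\rceil\asymp mJ^d/(\beta a).
$$

The density is thus at most $\beta$.

Take $k=\lfloor cLt^{1-d}\rfloor\ge1$ copies. Their total perimeter is at most $L$. They can be packed, because

$$
k(8r_{j_0})^d\le32^dc\,Lt\,a^{-1/2}\le1.
$$

The negative balls have total mass $kj_0/n\asymp\beta a$. For small $c_1$, the assigned mass is at most $1/2$ and $n\ge4$.

Fix $y\in B_j$ in one copy. With probability $(1-2/n)^{n-1}\gtrsim1$, there is exactly one example $v$ in $B(g,t)$ and none in $B_j$. Suppose that a negative example $x$ then covers $y$. We have $|x-y|<\kappa|x-v|$, and the triangle inequality gives

$$
\xi|x-v|<|y-v|<2|x-v|. \tag{8}
$$

Points of $B_i$ have distance from $v$ between $r_i/2$ and $3r_i/2$. Points outside the configuration have distance at least $r_{j_0}/2$ from $v$. There are two cases.

- If $x$ lies outside the configuration or in some $B_i$ with $i>j$, then $|x-v|\ge qr_j/2\ge|y-v|/\xi$.
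- If $x\in B_i$ with $i<j$, then $|y-v|\ge qr_i/2\ge|x-v|/\xi\ge2|x-v|$.

Both contradict (8). Hence $y\in E^-$ with probability $\gtrsim1$, and averaging proves (b). □

### 5.5. The sample complexity

Let $n_\kappa(\varepsilon,\delta)$ be the least $n_0$ such that $\Pr(\mu(E)>\varepsilon)\le\delta$ for all $n\ge n_0$, all $C_1\in\mathcal C_L$ and all $\mu\in\mathfrak P_\beta$. As in [14], the guarantee is required for every sample size beyond the threshold.

**Theorem 11.** *For each $d\ge2$ there is $c_2>0$ with the following property. Let $L\ge1$, $\beta\ge2$, $\kappa\in[1/2,1]$ and $0<\varepsilon,\delta\le c_2$. Define $m$, $\eta$ and $J$ by (5) with $a=\varepsilon/\beta$, and let $p=(d-1)^2/(2d)$. Then*

$$
\frac{m(\eta^{-p}+J^d)+\ln(1/\delta)}{\varepsilon}\ \lesssim\ n_\kappa(\varepsilon,\delta)\ \lesssim\ \frac{m(\eta^{-p}+J^d)+J\ln(1/\delta)}{\varepsilon}. \tag{9}
$$

*In particular, the undiscounted approximation satisfies*

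$$
n_1(\varepsilon,\delta)\asymp\frac{L^d\beta^{\,d-1+p}}{\varepsilon^{\,d+p}}+\frac{\ln(1/\delta)}{\varepsilon}. \tag{10}
$$

*If $\delta\ge e^{-m}$, then, uniformly in $\kappa$,*

$$
n_\kappa(\varepsilon,\delta)\asymp\frac{L^d\beta^{d-1}}{\varepsilon^d}\big(\eta^{-p}+J^d\big). \tag{11}
$$

**Proof.** Multiplying $a$ by a constant, within $(0,1/2]$, changes each of $m$, $\eta$ and $J$ by at most a constant factor.

For the upper bound, apply Lemmas 8 and 9 with failure probability $\delta/2$ and with $c\varepsilon/\beta$ in place of $a$. For small $c=c(d)$, the terms that do not involve $n$ add up to at most $\varepsilon/2$. The other terms add up to at most $\varepsilon/2$ once $n$ exceeds a constant multiple of the right side of (9).

For the lower bound, apply Lemma 10 with $K\varepsilon/\beta$ in place of $a$. Choose $K=K(d)$ so large that the error obtained there exceeds $\varepsilon$. Then choose $c_2$ so small that $K\varepsilon\le c_1$ and that the probabilities obtained there exceed $\delta$. Part (a) gives $n_\kappa\gtrsim m\eta^{-p}/\varepsilon$. Part (b) gives $n_\kappa\gtrsim mJ^d/\varepsilon$ when it applies. When it does not apply, $J\lesssim1$, and the same bound follows from (a).

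Finally, let $\mu$ be uniform and let $C_1$ be a ball of volume $2\varepsilon$. Its perimeter is at most $1$ if $c_2$ is small. For $n<\ln(1/\delta)/(4\varepsilon)$, the sample misses $C_1$ with probability greater than $\delta$, and then $C_1\subseteq E$. This completes the proof of (9).

For $\kappa=1$ we have $\eta=\varepsilon/\beta$ and $J=1$, which gives (10). If $\delta\ge e^{-m}$, then $J\ln(1/\delta)\le mJ^d$, which gives (11). □

In the plane, $p=1/4$. Under the assumptions of the theorem, and for fixed $\delta$ and small $\varepsilon$, the two ends of the range of $\kappa$ are

$$
n_1\asymp\frac{L^2\beta^{5/4}}{\varepsilon^{9/4}},\qquad
n_{1/2}\asymp\frac{L^2\beta}{\varepsilon^2}\ln^2\frac\beta\varepsilon.
$$

The two terms of (11) express a trade-off. Discounting lowers the cost $\eta^{-p}$ of false support and raises the cost $J^d$ of missing support.

**Remark 12.** For sufficiently small $\varepsilon$ and $\delta$, every learner needs $\gtrsim L^d\beta^{d-1}\varepsilon^{-d}$ examples. This follows from the standard argument of Ehrenfeucht et al. [11]. Label the $k$ central balls of Lemma 10(a) by independent fair coins; each labeling belongs to $\mathcal C_L$. If $n\le1/(2\gamma)$, each ball is missed with probability at least $1/2$, so each of its points is misclassified with probability at least $1/4$. Averaging, with $a=K\varepsilon/\beta$, gives the claim. Thus, for $\delta\ge e^{-m}$, halving the radii is optimal among all learners up to a factor of order $\ln^d(\beta/\varepsilon)$.

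Our estimates also determine the worst-case expectation of the parameter used in [12] to bound the size of condensed samples.

**Corollary 13.** *Fix $d\ge2$, $L\ge1$ and $\beta\ge2$. Let $\nu_n$ be the number of examples that are the nearest enemy of some example. As $n\to\infty$,*

$$
\sup_{C_1\in\mathcal C_L,\ \mu\in\mathfrak P_\beta}\mathbb E\,\nu_n=\Theta\big(n^{1-1/(d+p)}\big),
$$

*with constants depending on $d$, $L$ and $\beta$. In the plane this is $\Theta(n^{5/9})$.*

**Proof.** Take $\kappa=1$ and form $E^+$ from the first $n-1$ examples. Ties of distances have probability zero. So, almost surely, $x_n$ is a nearest enemy exactly when $x_n\in E^+$. By symmetry, $\mathbb E\nu_n=n\,\mathbb E\mu(E^+)$.

Choose $a$ with $L^da^{-d-p}/(\omega\beta)=n-1$. Integrating the tail bound of Lemma 8 gives $\mathbb E\mu(E^+)\lesssim\beta a$. For large $n$, Lemma 10(a) gives a concept and a distribution with $\mathbb E\mu(E^+)\gtrsim\beta a$. □

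## 6. Summary and future work

We have determined the sample complexity of the nearest-enemy approximation of [14] for independent, noise-free examples, concepts of bounded perimeter and bounded densities. The polynomial learnability claimed there is true, and the correct exponent in the plane is $9/4$. The distribution-free convergence claimed there fails for the original radii. It holds for every discount factor in $[1/2,1)$, at a cost that we have also determined.

Several questions remain. For discounted radii and $\delta<e^{-m}$, the confidence terms in (9) can differ by the factor $J\le\log_2(\beta/\varepsilon)$. The concepts in Lemma 10 have many components and vary with the accuracy, so a bound on the number of components may lead to better rates. It would also be interesting to extend the analysis to label noise and to the graded support functions of the full POSSIBL method.
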